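\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}
\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{A Tight Continuity Bound for the Huffman Redundancy and a Converse Bound for Lossless Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The redundancies of the $d$-ary Huffman codes of two sources on a common alphabet, all of whose symbols receive codewords, are compared in terms of the total variation distance. At distance $\eps \leq 1-\frac1d$, they differ by at most the $d$-ary entropy function of $\eps$. This bound is independent of the size of the source alphabet, and it is tight for every $d$ and every such $\eps$. With side information, the worst-case difference over all finite alphabets increases to $\eps\log_{\varphi}\frac1\eps+O(\eps)$, where $\varphi=\frac12(1+\sqrt{4d-3})$. A converse to a bound of Csisz\'ar is also proved: the redundancy of a binary Huffman code is at most the $L_1$ distance from the source to any dyadic distribution on its alphabet, and the constant cannot be improved.
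\end{abstract}

\section{Introduction}

The redundancy of a source code is closely related to the distance between the source and the distribution induced by the codeword lengths. Csisz\'ar \cite{Csiszar} showed that a small redundancy forces a small total variation distance between the two. Sason \cite{Sason15} sharpened this result, and improved it further for codes whose codewords are at least as long as those of the Shannon code.

These results suggest two questions. Does a small distance force a small redundancy when the code is optimal? More generally, how much can the optimal redundancy change when the source is moved by $\eps$ in total variation?

For the entropy, the answer to the second question is known. The tight bound is due to Zhang \cite{Zhang} and Audenaert \cite{Audenaert}, and refinements appear in \cite{HansonD}, \cite{HoY} and \cite{Sason13}. Alhejji and Smith \cite{AlhejjiS} showed that the same bound holds for the conditional entropy. On an alphabet of size $n$, it contains the term $\eps\log(n-1)$. The optimal average length can change by a comparable amount, so separate estimates of the two quantities say nothing about the redundancy when $n$ is large.

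The Huffman redundancy itself has mostly been bounded in terms of a few symbol probabilities; see Gallager \cite{Gallager}, De Prisco and De Santis \cite{DePriscoD}, Mohajer {\em et al.} \cite{MohajerPK} and Blanes {\em et al.} \cite{Blanes}. Longo and Galasso \cite{LongoG} studied Huffman codes through the relative entropy to dyadic distributions. Reverse Pinsker inequalities \cite{Binette}, \cite{SasonV} bound this relative entropy by the total variation distance, but they require a bounded likelihood ratio, and the likelihood ratios of Huffman codes are not uniformly bounded \cite{KatonaN}. We are not aware of an earlier continuity bound for the Huffman redundancy that is independent of $n$.

This paper shows that the redundancy obeys exactly the Zhang--Audenaert bound, {\em with the size of the source alphabet replaced by the size of the code alphabet}. Every symbol is required to have a codeword, which is automatic for strictly positive distributions. In contrast to the entropy, the bound fails in the presence of side information, and the correct leading term is determined. For binary codes, it involves the logarithm to the base of the golden ratio. Finally, when one of the two sources is $d$-adic, the bound can be replaced by a linear one, whose best constant is found for binary codes. This answers the first question.

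Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the continuity bounds, proves them and discusses them. Section~\ref{sec:converse} derives the converse to Csisz\'ar's bound.

\section{Preliminaries}
\label{sec:prelim}

The size $d\geq2$ of the code alphabet is fixed, and {\em logarithms and entropies are to the base $d$} unless another base is shown. We write $r^+=\max\{r,0\}$ and set $0\log0=0$. The source alphabet $\U$ has finite size $n\geq2$, except in Corollary~\ref{cor:countable}.

\begin{definition}
The {\em total variation distance} and the {\em relative entropy} between distributions $P$ and $Q$ are
\[
\dtv(P,Q)\triangleq\frac12\sum_u|P(u)-Q(u)|,\qquad
D(P\|Q)\triangleq\sum_uP(u)\log\frac{P(u)}{Q(u)}.
\]
\end{definition}

\begin{definition}
The {\em Huffman redundancy} of $P$ is
\begin{equation}
\Delta_d(P)\triangleq\inf_l\sum_{u\in\U}P(u)\log\bigl(P(u)\,d^{\,l(u)}\bigr),
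\label{eq:def}
\end{equation}
where $l\colon\U\to\{1,2,\ldots\}$ ranges over the length functions with $\sum_ud^{-l(u)}\leq1$. A distribution is {\em $d$-adic} ({\em dyadic} if $d=2$) if all its probabilities are powers of $d$.
\end{definition}

Thus $\Delta_d(P)$ is the least average length of a uniquely decodable code minus the entropy $H(P)$. Symbols of probability zero also receive codewords. With this convention, $\Delta_d$ is the continuous extension of the usual redundancy from the interior of the probability simplex to its boundary, and $0\leq\Delta_d\leq1$.

We use Huffman's algorithm \cite{Huffman} in the following form. Append at most $d-2$ zeros to $P$, so that it has $M(d-1)+1$ entries for an integer $M$, and sort it in nondecreasing order to get a list $w^{(1)}$. For $i=1,\ldots,M$, let $x^{(i)}$ consist of the first $d$ entries of $w^{(i)}$. Replace these entries by their sum, and sort again to get $w^{(i+1)}$. Every entry of the new list is at least $x^{(i)}_d$, so
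\begin{equation}
x^{(1)}_1\leq\cdots\leq x^{(1)}_d\leq x^{(2)}_1\leq\cdots\leq x^{(2)}_d\leq\cdots\leq x^{(M)}_d.
\label{eq:sibling}
\end{equation}
This is Gallager's sibling property \cite{Gallager}.

For $x\in[0,\infty)^d$, let $|x|=\sum_jx_j$ and $\bar x=|x|/d$, and define
\[
\rho(x)\triangleq\sum_{j=1}^dx_j\log\frac{x_j}{\bar x}=|x|\left(1-H\Bigl(\frac{x}{|x|}\Bigr)\right),\qquad\rho(0)\triangleq0.
\]
This function is nonnegative, convex and homogeneous of degree one, and it vanishes on constant vectors. Merging $x$ lowers the average length by $|x|$ and the entropy by $|x|\,H(x/|x|)$. Hence, as in \cite{Gallager},
\begin{equation}
\Delta_d(P)=\sum_{i=1}^M\rho\bigl(x^{(i)}\bigr).
\label{eq:sum}
\end{equation}

The $d$-ary entropy function and its nondecreasing version are
\[
h_d(\eps)\triangleq\eps\log(d-1)-\eps\log\eps-(1-\eps)\log(1-\eps),\qquad
\omega_d(\eps)\triangleq h_d\bigl(\min\{\eps,1-\tfrac1d\}\bigr).
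\]
The function $\omega_d$ is concave on $[0,\infty)$. The following known result is stated for comparison only.

\begin{theorem}[\cite{Audenaert}, \cite{Zhang}, \cite{AlhejjiS}]
\label{thm:known}
If $P$ and $Q$ are distributions on $d$ symbols with $\dtv(P,Q)\leq\eps$, then $|H(P)-H(Q)|\leq\omega_d(\eps)$. The same bound holds for the conditional entropy $H(U|Y)$ under two joint distributions at distance at most $\eps$, if $U$ takes $d$ values and $Y$ takes finitely many values.
\end{theorem}

\section{Derivation of Continuity Bounds for the Huffman Redundancy}
\label{sec:main}

The results are stated in Sections~\ref{sub:tight} and~\ref{sub:side}. Their proofs are collected in Section~\ref{sub:proofs}, and Section~\ref{sub:disc} comments on them.

\subsection{A Tight Bound for Arbitrary Source Alphabets}
\label{sub:tight}

\begin{proposition}
\label{prop:main}
If $P$ and $Q$ are distributions on $\U$ with $\dtv(P,Q)\leq\eps$, then
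\begin{equation}
\bigl|\Delta_d(P)-\Delta_d(Q)\bigr|\leq\omega_d(\eps).
\label{eq:main}
\end{equation}
Suppose, in addition, that $d-1$ divides $n-1$, as it always does for binary codes. Then \eqref{eq:main} is attained for every $\eps\in[0,1]$. Moreover, with $m=(d-1)\min_uP(u)$,
\begin{equation}
\Delta_d(P)-\Delta_d(Q)\leq\omega_d(m+\eps)-\omega_d(m).
\label{eq:local}
\end{equation}
For $m+\eps\leq1-\frac1d$, equality holds in \eqref{eq:local} for the $d$-element distributions
\begin{equation}
P=\Bigl(1-m,\frac{m}{d-1},\ldots,\frac{m}{d-1}\Bigr),\qquad
Q=\Bigl(1-m-\eps,\frac{m+\eps}{d-1},\ldots,\frac{m+\eps}{d-1}\Bigr).
\label{eq:pair}
\end{equation}
\end{proposition}

\begin{remark}
For $n=d$ we have $\Delta_d=1-H$, so \eqref{eq:main} contains the first part of Theorem~\ref{thm:known}. For $d=2$, a dyadic $Q$ and $\eps=1$, inequality \eqref{eq:local} gives the known bound $\Delta_2(P)\leq1-h_2(\min_uP(u))$ (see \cite{DePriscoD}). By continuity, \eqref{eq:main} cannot be improved by requiring $P$ and $Q$ to be strictly positive.
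\end{remark}

Definition \eqref{eq:def} also applies to a countably infinite alphabet, because the negative terms of the series are summable. On such an alphabet, the entropy is discontinuous in total variation (see \cite{HoY}). The redundancy remains uniformly continuous.

\begin{corollary}
\label{cor:countable}
Inequality \eqref{eq:main} holds on countably infinite alphabets, including for sources of infinite entropy.
\end{corollary}

\subsection{An Asymptotically Tight Bound with Side Information}
\label{sub:side}

Suppose that the encoder and the decoder observe a variable $Y$ from a finite set $\Y$, and use a separate code for each of its values.

\begin{definition}
The {\em conditional Huffman redundancy} of a distribution $P$ on $\U\times\Y$ is
\[
\overline\Delta_d(P)\triangleq\sum_{y}P_Y(y)\,\Delta_d\bigl(P_{U|Y=y}\bigr).
\]
Let $\Omega_d(\eps)$ be the supremum of $|\overline\Delta_d(P)-\overline\Delta_d(Q)|$ over all finite $\U$ and $\Y$, and all $P,Q$ on $\U\times\Y$ with $\dtv(P,Q)\leq\eps$.
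\end{definition}

If $P_Y=Q_Y$, the bound $\omega_d(\eps)$ remains valid by Proposition~\ref{prop:main} and Jensen's inequality. It also remains valid if $n=d$, by Theorem~\ref{thm:known}. In general it fails, even to leading order.

\begin{proposition}
\label{prop:side}
Let $\varphi=\frac12\bigl(1+\sqrt{4d-3}\bigr)$ be the positive root of $\varphi^2=\varphi+d-1$. Then
\begin{equation}
\Bigl|\Omega_d(\eps)-\eps\log_\varphi\frac1\eps\Bigr|\leq7\eps,\qquad\forall\,\eps\in(0,1].
\label{eq:side}
\end{equation}
In particular, $\Omega_d(\eps)/\omega_d(\eps)\to\log_\varphi d>1$ as $\eps\to0$. For binary codes, this limit is $1.4404\ldots$
\end{proposition}

\subsection{Proofs}
\label{sub:proofs}

\subsubsection{Proof of Proposition~\ref{prop:main}}
The Huffman trees of $P$ and $Q$ may have very different shapes, so we compare the two runs of the algorithm instead. Let $w^{(i)},x^{(i)}$ be the lists and merged vectors for $P$, and let $v^{(i)},z^{(i)}$ be those for $Q$. Define
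\begin{equation}
\eps_i=\dtv\bigl(w^{(i)},v^{(i)}\bigr),\qquad
a_i=\sum_{j=1}^d\bigl(x^{(i)}_j-z^{(i)}_j\bigr)^+,\qquad
b_i=\sum_{j=1}^d\bigl(z^{(i)}_j-x^{(i)}_j\bigr)^+.
\label{eq:ab}
\end{equation}

\begin{lemma}
\label{lem:runs}
For $1\leq i\leq M$, we have $\max\{a_i,b_i\}\leq\eps_i\leq\dtv(P,Q)$ and $\eps_{i+1}\leq\eps_i-\min\{a_i,b_i\}$.
\end{lemma}

\begin{IEEEproof}
Both lists have sum one, so the positive and negative parts of their difference each have sum $\eps_i$. This bounds $a_i$ and $b_i$. Merging the first $d$ entries of both lists changes their $L_1$ distance by $|a_i-b_i|-a_i-b_i=-2\min\{a_i,b_i\}$. Sorting both lists cannot increase this distance, because $|p-q|+|p'-q'|\leq|p-q'|+|p'-q|$ whenever $p\leq p'$ and $q\leq q'$. The same fact gives $\eps_1\leq\dtv(P,Q)$.
\end{IEEEproof}

We next bound the effect of a perturbation on a single merge. For a sorted vector $x\in[0,\infty)^d$, let
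\[
\eta_x=\sum_j(x_j-\bar x)^+=\sum_j(\bar x-x_j)^+.
\]
For $0<\eta<\eta_x$, there are unique numbers $s=s_x(\eta)$ and $t=t_x(\eta)$ such that
\[
\sum_j(s-x_j)^+=\eta=\sum_j(x_j-t)^+.
\]
They satisfy
\begin{equation}
x_1+\frac{\eta}{d-1}\leq s<\bar x<t\leq x_d,
\label{eq:levels}
\end{equation}
where the first inequality holds because at most $d-1$ entries lie below $s$. Let $x[\eta]$ be the vector obtained by clipping the entries of $x$ to $[s,t]$. It has sum $|x|$, one of its entries equals $t$, and the others are at least $s$. Therefore
\begin{equation}
t\leq|x|-(d-1)s.
\label{eq:top}
\end{equation}

This clipping is the entropy maximizer of Ho and Yeung \cite{HoY}, and integration along $\eta$ was used by Hanson and Datta \cite{HansonD}. We need a version in which the two vectors may have different sums.

\begin{lemma}
\label{lem:clip}
If $z\in[0,\infty)^d$ satisfies $\sum_j(x_j-z_j)^+\leq\eps$ and $\sum_j(z_j-x_j)^+\leq\eps$, then
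\begin{equation}
\rho(x)-\rho(z)\leq\int_0^{\min\{\eps,\eta_x\}}\log\frac{t_x(\eta)}{s_x(\eta)}\,\mathrm{d}\eta.
\label{eq:clip}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $\eps>0$ and $\eta_x>0$. The path $x[\eta]$ is piecewise linear, and it joins $x$ to a constant vector. Along it, mass leaves the entries equal to $t$ and enters those equal to $s$, both at unit rate. Hence, except at finitely many points,
\[
\frac{\mathrm{d}}{\mathrm{d}\eta}\,\rho\bigl(x[\eta]\bigr)=-\log\frac{t_x(\eta)}{s_x(\eta)}.
\]
If $\eps\geq\eta_x$, the integral in \eqref{eq:clip} equals $\rho(x)$, and the claim follows from $\rho(z)\geq0$.

Otherwise, the integral equals $\rho(x)-\rho(x')$ with $x'=x[\eps]$, and it remains to show that $\rho(z)\geq\rho(x')$. Let $s,t$ be the clipping levels of $x'$, and let $g_j=\log(x'_j/\bar x)$. These numbers lie between $\log(s/\bar x)<0$ and $\log(t/\bar x)>0$. Then
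\[
\rho(z)\stackrel{\text{(a)}}{\geq}\sum_jz_jg_j
\stackrel{\text{(b)}}{\geq}\sum_jx_jg_j+\eps\log\frac{s}{\bar x}-\eps\log\frac{t}{\bar x}
\stackrel{\text{(c)}}{=}\sum_jx'_jg_j=\rho(x').
\]
In (a), the difference of the two sides is $|z|$ times the relative entropy from $z/|z|$ to $x'/|x'|$, or zero if $z=0$. Inequality (b) follows from the two assumptions on $z$. Equality (c) holds because clipping adds mass $\eps$ to entries with $x'_j=s$ and removes mass $\eps$ from entries with $x'_j=t$.
\end{IEEEproof}

Write $s_i,t_i$ for the clipping levels of $x^{(i)}$, and let $I(\eta)=\{i\colon\eta<\eta_{x^{(i)}}\}$. By Lemma~\ref{lem:runs}, we may apply Lemma~\ref{lem:clip} to every pair $x^{(i)},z^{(i)}$. From \eqref{eq:sum},
\begin{equation}
\Delta_d(P)-\Delta_d(Q)\leq\int_0^\eps\sum_{i\in I(\eta)}\log\frac{t_i(\eta)}{s_i(\eta)}\,\mathrm{d}\eta.
\label{eq:integral}
\end{equation}
Although each merge is allowed the whole perturbation $\eps$, the sum does not grow with the number of merges. Indeed, if $i<i'$ belong to $I(\eta)$, then \eqref{eq:sibling} and \eqref{eq:levels} give
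\[
t_i(\eta)\leq x^{(i)}_d\leq x^{(i')}_1\leq s_{i'}(\eta).
\]
For every nonempty $J\subseteq I(\eta)$, the sum over $J$ therefore telescopes:
\begin{equation}
\sum_{i\in J}\log\frac{t_i(\eta)}{s_i(\eta)}\leq\log\frac{t_{\max J}(\eta)}{s_{\min J}(\eta)}.
\label{eq:telescope}
\end{equation}

Let $m=(d-1)\,w^{(1)}_1$, which agrees with the definition in the proposition when no zeros were appended. For $i\in I(\eta)$, inequalities \eqref{eq:levels} and \eqref{eq:top} yield
\[
\frac{m+\eta}{d-1}\leq s_i(\eta)<t_i(\eta)\leq1-m-\eta.
\]
If $I(\eta)$ is nonempty, it follows that $m+\eta<1-\frac1d$, and that the integrand in \eqref{eq:integral} is at most
\[
\log\frac{(d-1)(1-m-\eta)}{m+\eta}=\omega_d'(m+\eta).
\]
If $I(\eta)$ is empty, the integrand is zero and the bound $\omega_d'(m+\eta)$ still holds. Integration proves \eqref{eq:local}, with this value of $m$, for every $n$. By concavity, $\omega_d(m+\eps)-\omega_d(m)\leq\omega_d(\eps)$. Interchanging $P$ and $Q$ completes the proof of \eqref{eq:main}.

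The pair \eqref{eq:pair} attains \eqref{eq:local} because $\Delta_d=1-H$ when $n=d$. For the tightness of \eqref{eq:main}, it suffices to consider $\eps\leq1-\frac1d$. Start from \eqref{eq:pair} with $m=0$, and repeatedly split a symbol other than the first into $d$ equally likely symbols, in both distributions, until there are $n$ symbols. This preserves $\dtv(P,Q)=\eps$ and $\Delta_d(P)=1$. It does not increase $\Delta_d(Q)$, since the codeword of the split symbol can be extended by one letter. Hence $\Delta_d(P)-\Delta_d(Q)\geq h_d(\eps)$.

\subsubsection{Proof of Corollary~\ref{cor:countable}}
Let $\U=\{1,2,\ldots\}$, $r_k=\sum_{u>k}P(u)$ and $P_k=(P(1),\ldots,P(k),r_k)$, and define $Q_k$ similarly. Since $\dtv(P_k,Q_k)\leq\dtv(P,Q)$, it suffices to show that $\Delta_d(P_k)\to\Delta_d(P)$.

Take an optimal code for $P_k$. For each $u>k$ with $P(u)>0$, extend its last codeword by a suffix of length $\lceil\log(r_k/P(u))\rceil+1$. These suffixes have Kraft sum at most $1/d$, which leaves room for the symbols of probability zero. The resulting code shows that $\Delta_d(P)\leq\Delta_d(P_k)+2r_k$.

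Conversely, let $l$ be a length function for $P$, and let $c=\sum_{u>k}d^{-l(u)}$. Keep the first $k$ lengths, and give the last symbol of $P_k$ the length $\lceil\log(1/c)\rceil$. By the log-sum inequality, its contribution to \eqref{eq:def} is at most
\[
r_k+r_k\log\frac{r_k}{c}\leq r_k+\sum_{u>k}P(u)\log\bigl(P(u)\,d^{\,l(u)}\bigr).
\]
Thus $\Delta_d(P_k)\leq\Delta_d(P)+r_k$, and the claim follows since $r_k\to0$.

\subsubsection{Proof of Proposition~\ref{prop:side}}
Let $\gamma=\log\varphi\in(0,1)$. The next lemma applies the Fibonacci argument of Katona and Nemetz \cite{KatonaN} to sets of symbols. Probabilities of sets in an optimal code were also compared through their Kraft sums by Congero and Zeger \cite{CongeroZ}.

\begin{lemma}
\label{lem:sets}
Let $l$ be optimal for a distribution $R$ on $\U$. For $A\subseteq\U$, let $K(A)=\sum_{u\in A}d^{-l(u)}$. Then $R(A)\leq\varphi^2K(A)^\gamma$.
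\end{lemma}

\begin{IEEEproof}
Assume that $A$ is nonempty, and let $k=\lfloor\log(1/K(A))\rfloor$. Since $\varphi^{1-k}\leq\varphi^2K(A)^\gamma$, it suffices to prove that $R(A)\leq\varphi^{1-k}$, and we may assume that $k\geq2$.

Assign to each symbol $u$ a subinterval of $[0,1)$ of length $d^{-l(u)}$. Place the intervals of $A$ consecutively from the left end, and the others consecutively from the right end, longest first in both cases. These are disjoint $d$-adic intervals. They define an optimal prefix code in which every codeword of $A$ begins with $0^k$.

Let $W_j$ be the probability that the codeword begins with $0^j$. For $1\leq j\leq k-1$ and every letter $c\neq0$, the prefix $0^{j-1}c$ has probability at least $W_{j+1}$. Otherwise, exchanging the subtrees at $0^{j-1}c$ and $0^{j+1}$ would reduce the average length. Hence
\[
W_{j-1}\geq W_j+(d-1)W_{j+1},\qquad1\leq j\leq k-1.
\]
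Since also $W_{k-1}\geq W_k$, induction gives $W_{k-i}\geq\varphi^{i-1}W_k$ for $0\leq i\leq k$. As $W_0=1$, we get $R(A)\leq W_k\leq\varphi^{1-k}$.
\end{IEEEproof}

{\em Upper bound.} We prove that
\begin{equation}
\overline\Delta_d(Q)-\overline\Delta_d(P)\leq2\eps+\eps\log_\varphi\frac{e^2}{\eps}.
\label{eq:sideupper}
\end{equation}
This suffices because $\varphi\geq\frac12(1+\sqrt5)$ implies that $\log_\varphi e^2<5$. The right-hand side is increasing on $(0,1]$ and $\overline\Delta_d$ is continuous, so we may assume that $P$ and $Q$ are strictly positive and $\dtv(P,Q)=\eps$.

Write $Q-P=\eps(\mu-\nu)$, where $\mu$ and $\nu$ are distributions with disjoint supports. For $0\leq\tau\leq\eps$, let $P_\tau=P+\tau(\mu-\nu)$. Then
\begin{equation}
P_\tau\geq\tau\mu,\qquad P_\tau\geq(\eps-\tau)\nu.
\label{eq:dominate}
\end{equation}
Fix $\tau\in(0,\eps)$. Let $l_y$ be optimal for $P_\tau(\cdot\,|y)$, and define
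\[
K_\tau(u,y)=P_\tau(y)\,d^{-l_y(u)},\qquad
\delta(u,y)=\log\frac{P_\tau(u,y)}{K_\tau(u,y)}=l_y(u)+\log P_\tau(u|y).
\]
The optimal average length is the minimum of finitely many affine functions of $\tau$, and the conditional entropy is smooth in $\tau$. Therefore, except at finitely many points,
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}\tau}\,\overline\Delta_d(P_\tau)=\mathbb{E}_\mu[\delta]-\mathbb{E}_\nu[\delta].
\label{eq:derivative}
\end{equation}
The total mass of $K_\tau$ is at most one, so Jensen's inequality and \eqref{eq:dominate} give
\begin{equation}
-\mathbb{E}_\nu[\delta]\leq\log\mathbb{E}_\nu\Bigl[\frac{K_\tau}{P_\tau}\Bigr]\leq\log\frac1{\eps-\tau}.
\label{eq:nu}
\end{equation}

To bound the other term, apply Lemma~\ref{lem:sets} for each $y$ and average over $y$. By concavity, $P_\tau(A)\leq\varphi^2K_\tau(A)^\gamma$ for every $A\subseteq\U\times\Y$. For $A=\{\delta\geq r\}$, we also have $K_\tau(A)\leq d^{-r}P_\tau(A)$, so $P_\tau(A)^{1-\gamma}\leq d^{-\gamma(r-2)}$. With $\kappa=\frac1\gamma-1$, it follows from \eqref{eq:dominate} that
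\[
\mu(\delta\geq r)\leq\frac1\tau\,d^{-(r-2)/\kappa}.
\]
The right-hand side equals one at $r_0=2+\kappa\log(1/\tau)$. Hence
\begin{equation}
\mathbb{E}_\mu[\delta]\leq r_0+\int_{r_0}^\infty\mu(\delta\geq r)\,\mathrm{d}r\leq2+\kappa\log\frac e\tau.
\label{eq:mu}
\end{equation}
Substituting \eqref{eq:nu} and \eqref{eq:mu} into \eqref{eq:derivative} and integrating gives
\[
\overline\Delta_d(Q)-\overline\Delta_d(P)\leq2\eps+\kappa\,\eps\log\frac{e^2}{\eps}+\eps\log\frac e\eps.
\]
This implies \eqref{eq:sideupper}, since $1+\kappa=1/\log\varphi$.

{\em Lower bound.} Let $k=\lfloor\log_\varphi\frac1{2\eps}\rfloor$. If $k<1$, then $\log_\varphi\frac1\eps<7$ and there is nothing to prove. Otherwise, let $R$ have $d-1$ symbols of probability $\varphi^{-j-1}$ for each $j=1,\ldots,k$, and one further symbol $u_0$ of probability $\varphi^{-k}$. The identity
\[
(d-1)\varphi^{-j-1}+\varphi^{-j}=\varphi^{1-j}
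\]
shows that $R$ is a distribution. It also shows that Huffman's algorithm may include the node containing $u_0$ in each of its $k$ merges. Thus $R$ has an optimal code with $l(u_0)=k$.

Take $\Y=\{1,2\}$, $P(\cdot,1)=(\frac12,0,\ldots,0)$ and $P(\cdot,2)=\frac12R$. Then $p\triangleq P(u_0,2)\geq\eps$. Obtain $Q$ by moving mass $\eps$ from $(u_0,2)$ to a zero entry of $P(\cdot,1)$.

For $y=1$, the contribution to the optimal average length increases by at most $2\eps$, and the contribution to the conditional entropy increases by at least $\eps\log\frac1{2\eps}$. For $y=2$, the contribution to the optimal average length decreases by at least $k\eps$, and the contribution to the conditional entropy decreases by
\[
\int_0^\eps\log\frac{\frac12-\tau}{p-\tau}\,\mathrm{d}\tau\leq\int_0^\eps\log\frac1{2(\eps-\tau)}\,\mathrm{d}\tau=\eps\log\frac e{2\eps}.
\]
Adding these four estimates gives
\[
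\overline\Delta_d(P)-\overline\Delta_d(Q)\geq\eps\,(k-2-\log e)\geq\eps\log_\varphi\frac1\eps-\eps\,(3+\log_\varphi2+\log e).
\]
The last parenthesis is less than $6$, which completes the proof of \eqref{eq:side}. The stated limit follows from $\omega_d(\eps)=\eps\log\frac1\eps+O(\eps)$.

\subsection{Discussions on the Bounds}
\label{sub:disc}

\begin{discussion}
Proposition~\ref{prop:main} expresses a cancellation between two unbounded quantities. Let $d=2$ and $0<\eps\leq\frac12$. Let $P$ be a point mass, and let $Q$ move mass $\eps$ from it uniformly onto $2^k$ other symbols. The entropies differ by $h_2(\eps)+k\eps$, and the optimal average lengths differ by $k\eps$.

It is also essential that the code is redesigned for the perturbed source. Start from $(\frac12,\frac14,\ldots,2^{-k},2^{-k})$ and move mass $\eps$ from the first symbol to the last. The redundancy of the original Huffman code rises from zero to at least $k\eps-1$.
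\end{discussion}

\begin{discussion}
For block codes, \eqref{eq:main} bounds the redundancy of the whole block, without normalization by the block length $N$. If $P_N$ and $Q_N$ are distributions on $\U^N$ with $\dtv(P_N,Q_N)\to0$ at any rate, then $\Delta_d(P_N)-\Delta_d(Q_N)\to0$. Asymptotic formulas with an $o(1)$ error, such as those of Szpankowski \cite{Szpankowski} for binary memoryless sources, therefore hold unchanged under every such perturbation. This is so even when the difference of the block entropies tends to infinity.
\end{discussion}

\section{A Converse Bound for Lossless Source Coding}
\label{sec:converse}

For a uniquely decodable code with lengths $l$, let $Q_{d,l}$ be the distribution proportional to $d^{-l(u)}$. If the code has redundancy $\Delta$ for the source $P$, Csisz\'ar's bound \cite{Csiszar} (see also \cite[Section~IV]{Sason15}) reads
\begin{equation}
\|P-Q_{d,l}\|_1\leq\sqrt{2\Delta\ln d}.
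\label{eq:csiszar}
\end{equation}
The second example in Discussion~1 shows that no converse holds for general codes. For Huffman codes, Proposition~\ref{prop:main} already gives $\Delta_d(P)\leq\omega_d(\dtv(P,Q))$ for every $d$-adic $Q$. We now remove the logarithmic factor from this bound.

\begin{proposition}
\label{prop:converse}
Let $C_d$ be the least constant such that
\begin{equation}
\Delta_d(P)\leq C_d\,\dtv(P,Q)
\label{eq:converse}
\end{equation}
for every distribution $P$ on a finite alphabet and every $d$-adic distribution $Q$ on the same alphabet. Then $C_2=2$, and for $d=2$ equality occurs at each of the distances $2^{-k}$, $k\geq1$. For every $d$,
\begin{equation}
\frac d{d-1}\leq C_d\leq\frac d{d-1}+\log_d(2e).
\label{eq:Cd}
\end{equation}
\end{proposition}

The proof follows the two runs of Huffman's algorithm until the merged weights become comparable to the distance. The remaining merges are covered by the next lemma. Its last step is an instance of the reverse Pinsker inequality of Binette \cite{Binette}.

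\begin{lemma}
\label{lem:rest}
Let $w$ and $v$ be distributions on a common finite set, with $v$ being $d$-adic. Suppose that every entry of $w$ is at least $\beta>0$, and that $\dtv(w,v)\leq\theta\leq(d-1)\beta$. Then
\[
D(w\|v)\leq\theta\log\Bigl(1+\frac\theta\beta\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
By monotonicity, we may assume that $\theta=\dtv(w,v)>0$. Let $q$ be the smallest entry of $v$. Its multiplicity is divisible by $d$, because $v$ is $d$-adic and has sum one.

We claim that $w_j-v_j\leq\theta q/\beta$ for every $j$. This is clear if $q\geq\beta$. If $q<\beta$, there are at least $d-1$ indices $i\neq j$ with $v_i=q$, and each has $w_i-v_i\geq\beta-q$. Therefore
\[
w_j-v_j\leq\theta-(d-1)(\beta-q)\leq\theta-\frac\theta\beta(\beta-q)=\frac{\theta q}\beta.
\]
Let $\lambda=1+\theta/\beta$. The claim gives $w_j/v_j\leq\lambda$, and $v_j\leq w_j+\theta$ gives $w_j/v_j\geq1/\lambda$. The function $f(r)=\frac{r\log r}{r-1}$, extended continuously at $r=1$, is increasing. Hence
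\[
D(w\|v)=\sum_j(w_j-v_j)\,f\Bigl(\frac{w_j}{v_j}\Bigr)\leq\theta\bigl(f(\lambda)-f(1/\lambda)\bigr)=\theta\log\lambda.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:converse}]
Let $\eps=\dtv(P,Q)$. Since $\Delta_d\leq1$ and $\Delta_d(Q)=0$, we may assume that $0<\eps<1-\frac1d$ when proving the upper bounds. We use the notation of \eqref{eq:ab}. As $Q$ is $d$-adic, no zeros are appended, every $v^{(i)}$ is $d$-adic, and every $z^{(i)}$ is a constant vector. Using the lengths $-\log v^{(i)}_j$ for the source $w^{(i)}$ shows that
\begin{equation}
\sum_{j=i}^M\rho\bigl(x^{(j)}\bigr)\leq D\bigl(w^{(i)}\|v^{(i)}\bigr),\qquad1\leq i\leq M+1,
\label{eq:remaining}
\end{equation}
where both sides are zero for $i=M+1$.

Let $k$ be the first index with $x^{(k)}_d>\eps/(d-1)$. It exists because $x^{(M)}_d\geq1/d$. Set
\[
\alpha=x^{(k)}_1,\qquad\beta=x^{(k)}_d,\qquad\theta=\eps_{k+1}\leq\eps.
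\]
All entries of $w^{(k+1)}$ are at least $\beta$. By \eqref{eq:remaining} and Lemma~\ref{lem:rest},
\begin{equation}
\sum_{i>k}\rho\bigl(x^{(i)}\bigr)\leq\theta\log\Bigl(1+\frac\theta\beta\Bigr).
\label{eq:after}
\end{equation}

{\em The binary case.} The inequality $h_2(p)\geq2p$ on $[0,\frac12]$ gives $\rho(x_1,x_2)\leq x_2-x_1$ for $x_1\leq x_2$. Summing with the help of \eqref{eq:sibling}, as in \cite{Gallager}, we obtain
\[
\sum_{i<k}\rho\bigl(x^{(i)}\bigr)\leq\min\{\alpha,\eps\}.
\]
If $\alpha>\eps$, apply Lemma~\ref{lem:rest} to $w^{(k)}$ and $v^{(k)}$, with both of its parameters equal to $\eps$. The merges with $i\geq k$ then contribute at most $\eps$, and $\Delta_2(P)\leq2\eps$ follows.

Suppose that $\alpha\leq\eps$. Then
\[
\Delta_2(P)\leq F(\alpha,\beta,\theta)\triangleq\alpha+\rho(\alpha,\beta)+\theta\log_2\Bigl(1+\frac\theta\beta\Bigr).
\]
Since the two entries of $z^{(k)}$ are equal, Lemma~\ref{lem:runs} gives
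\[
\beta-\alpha\leq a_k+b_k=\max\{a_k,b_k\}+\min\{a_k,b_k\}\leq\eps+(\eps-\theta).
\]
The function $F$ is homogeneous of degree one. After dividing its arguments by $\eps$, it suffices to show that $F\leq2$ on the polytope
\[
0\leq\alpha\leq1,\qquad0\leq\theta\leq1,\qquad1\leq\beta\leq2+\alpha-\theta.
\]
The last term of $F$ is the perspective of the convex function $r\log_2(1+r)$, so $F$ is convex and only the vertices need to be checked. Where $\beta=1$, we have $F\leq\alpha+(1-\alpha)+1=2$. The other three vertices give
\[
F(0,2,0)=2,\qquad F(1,3,0)=\log_2\tfrac{27}8<2,\qquad F(1,2,1)=\log_2\tfrac{32}9<2.
\]
This proves that $C_2\leq2$.

{\em General $d$.} Apply Lemma~\ref{lem:clip} to the first $j$ merges, where now $\rho(z^{(i)})=0$. By \eqref{eq:levels} and \eqref{eq:telescope}, if $T\geq\eps/(d-1)$ bounds all the weights in these merges, then
\begin{equation}
\sum_{i\leq j}\rho\bigl(x^{(i)}\bigr)\leq\int_0^\eps\log\frac{(d-1)T}\eta\,\mathrm{d}\eta=\eps\log\frac{e(d-1)T}\eps.
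\label{eq:before}
\end{equation}
If $\beta\leq\eps$, take $j=k$ and $T=\beta$. Together with \eqref{eq:after}, this gives
\[
\Delta_d(P)\leq\eps\log\Bigl(e(d-1)\Bigl(1+\frac\beta\eps\Bigr)\Bigr)\leq\eps\bigl(1+\log(2e)\bigr).
\]

If $\beta>\eps$, take $j=k-1$ and $T=\eps/(d-1)$. By \eqref{eq:after} and \eqref{eq:before}, the merges with $i\neq k$ contribute at most $\eps\log(2e)$. For $x=x^{(k)}$, the inequality $r\log r\leq\frac d{d-1}(r-1)^+$ on $[0,d]$ gives $\rho(x)\leq\frac d{d-1}\eta_x$. If $\bar x$ is at least the common value of the entries of $z^{(k)}$, then $\eta_x\leq a_k$, and otherwise $\eta_x\leq b_k$. Hence $\eta_x\leq\eps$, and the upper bound in \eqref{eq:Cd} follows.

{\em Lower bound.} For any $k\geq1$, let $Q$ have $d-1$ entries equal to $d^{-j}$ for each $1\leq j<k$, and $d$ entries equal to $d^{-k}$. Obtain $P$ by replacing the latter $d$ entries with $(0,\ldots,0,d^{1-k})$. The first merge contributes $d^{1-k}$ and leaves a $d$-adic list. Thus $\Delta_d(P)=d^{1-k}$, while $\dtv(P,Q)=(d-1)d^{-k}$. This proves the lower bound in \eqref{eq:Cd} and the assertion about equality.
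\end{IEEEproof}

The lengths of a binary Huffman code satisfy Kraft's inequality with equality, so $Q_{2,l}$ is dyadic. Combining Proposition~\ref{prop:converse} with \eqref{eq:csiszar} gives a two-sided bound.

\begin{corollary}
For every source $P$ on a finite alphabet, the lengths $l$ of a binary Huffman code satisfy
\[
\Delta_2(P)\;\leq\;\sum_{u\in\U}\bigl|P(u)-2^{-l(u)}\bigr|\;\leq\;\sqrt{2\,\Delta_2(P)\ln2}.
\]
For a sequence of sources on arbitrary finite alphabets, the binary Huffman redundancy tends to zero if and only if the total variation distance to the nearest dyadic distribution on the same alphabet tends to zero.
\end{corollary}

For $d\geq3$, the exact value of $C_d$ is not determined here, although \eqref{eq:Cd} shows that $C_d\to1$ as $d\to\infty$.

\end{document}
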